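# Optimal Efficiency of Semidefinite Representations of Homogeneous Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chua and Tunçel measure the efficiency of certain semidefinite representations of a homogeneous cone by the ratio of the extreme weights in the induced barrier. We extend this measure to all semidefinite representations, as a distortion of the Hessian of the standard optimal barrier. For every homogeneous cone, we find the least distortion of a representation without auxiliary variables, with no restriction on the order of the matrices. The same representation minimizes the parameter of the rescaled log-determinant barrier. Both optima follow from a description, up to scaling, of all weights that can occur. The least distortion is 8 for the exceptional symmetric cone and 1 for every other irreducible symmetric cone. Over all homogeneous cones, its values below 2 are exactly the numbers $2l/(l+1)$, $l=1,2,\dots$. If auxiliary variables are allowed, every homogeneous cone has a representation whose central paths project onto those of the optimal barrier.

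**Keywords:** semidefinite representations, homogeneous cones, self-concordant barriers, central path, determinantal representations, orthogonal designs

**AMS Subject Classification:** 90C22, 90C51, 90C25, 15A63

## 1 Introduction, Definitions and Results

A formulation of a convex optimization problem as a semidefinite program determines a barrier, and hence the central path that an interior-point method follows. Homogeneous cones are a natural class on which to study the cost of such a formulation. They all have semidefinite representations [3, 5], and they all have explicit optimal barriers [7] to compare with.

Let $\mathbb S^N$ denote the space of real symmetric matrices of order $N$. Throughout, $K\subset V$ is a pointed, closed, homogeneous convex cone with nonempty interior and rank $r$.

**Definition 1.1.** An *SDP-representation* of $K$, of order $N$, is a linear map $\mathcal L:V\to\mathbb S^N$ such that $x\in\operatorname{int}(K)\iff\mathcal L(x)\succ0$. Its barrier is $F_{\mathcal L}(x):=-\ln\det\mathcal L(x)$. A *lifted-SDP-representation* is a linear map $\mathcal L(x,u)$ such that $x\in\operatorname{int}(K)$ if and only if $\mathcal L(x,u)\succ0$ for some $u$.

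Each $x\in\operatorname{int}(K)$ has a generalized Cholesky factor with positive diagonal entries $\rho_1(x),\dots,\rho_r(x)$ (see Section 2). For $w\in\mathbb R^r$, let
$$f_w(x):=-\sum_{i=1}^r w_i\ln\rho_i(x)^2,\qquad f:=f_{(1,\dots,1)}.$$
If all $w_i\ge1$, then $f_w$ is a self-concordant barrier with parameter $\sum_iw_i$ [4, Section 4.2]. The parameter $r$ of $f$ is optimal [7].

Chua and Tunçel [4] consider a finite family of SDP-representations of $K$, each with $F_{\mathcal L}=f_w$ for some $w$. They analyze a map between the central paths of $f$ and $F_{\mathcal L}$, and are led to the ratio $\min_iw_i/\max_iw_i$ (their $\alpha_{\min}/\alpha_{\max}$) as a measure of efficiency. A general representation has no weights, so we first extend the measure.

**Definition 1.2.** The *distortion* and the *parameter* of an SDP-representation $\mathcal L$ of order $N$ are
$$\kappa(\mathcal L):=\inf\{c_2/c_1:\ c_1>0,\ c_1\nabla^2f\preceq\nabla^2F_{\mathcal L}\preceq c_2\nabla^2f\text{ on }\operatorname{int}(K)\},$$
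$$\vartheta(\mathcal L):=\inf\{cN:\ c>0,\ cF_{\mathcal L}\text{ is self-concordant}\}.$$
Let $\kappa(K)$ and $\vartheta_{\rm SDP}(K)$ be their infima over all SDP-representations of all orders.

If $F_{\mathcal L}=f_w$, then $\kappa(\mathcal L)=\max_iw_i/\min_iw_i$, by (4) below.

Distortion 1 means that central paths are preserved. Indeed, logarithmically homogeneous barriers satisfy $\nabla F(x)=-\nabla^2F(x)x$, so proportional Hessians give $F_{\mathcal L}=\frac Nrf+\text{const}$. Conversely, if the central paths agree for all problems without equality constraints, then the two gradients are everywhere parallel, and Euler's identity gives the factor $N/r$.

We address three questions.

- Which weights can an SDP-representation of $K$ have?
- What are $\kappa(K)$ and $\vartheta_{\rm SDP}(K)$?
- Can auxiliary variables remove the distortion?

We show that the weights generate an explicit simplicial cone (Theorem 4.1). Among its points with all entries at least 1, there is a componentwise least one, $w^\circ$. Then
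$$\kappa(K)=\max_iw^\circ_i,\qquad\vartheta_{\rm SDP}(K)=\sum_iw^\circ_i,$$
and one representation attains both values (Theorem 4.2). Its order may be exponential in $\dim V$; we do not try to minimize it. The third question has a positive answer, with at most $r-1$ auxiliary variables (Theorem 5.1).

**Example 1.1.** The following values are derived in Section 6. Here $x$ is Hermitian of order $s\ge2$, $u$ is an $s\times m$ matrix, and $l=\lceil m/2\rceil$.

| Interior of $K$ | Least distortion in the family of [4] | $\kappa(K)$ |
|---|---|---|
| positive definite $3\times3$ octonionic matrices | $8$ | $8$ |
| $t>0,\ tx\succ uu^T$, over $\mathbb R$ | $m$ | $m$ |
| $x\succ0,\ t>\operatorname{tr}u^*x^{-1}u$, over $\mathbb R$ | $m$ | $1$ |
| the same over $\mathbb C$ | $2m$ | $2l/(l+1)$ |
| the same over $\mathbb H$ | $4m$ | $4m/(m+3)$ |

The modules used below are, in different notation, the representations of homogeneous cones studied by Rothaus [15] and Ishi [9]; see also the realizations of Yamasaki and Nomura [19]. Ishi [8] and Nakashima [12] describe the weights for which $e^{-f_w}$ is a polynomial. Gouveia, Ito and Lourenço [6] show that the least degree of a hyperbolic polynomial for $K$ can exceed $r$. Polynomiality does not settle our questions, since there are hyperbolic polynomials with no power that is a definite determinant [2]. For the octonionic determinant, a qualitative obstruction comes from the non-Desargues matroid [1]. Corollary 4.1 decides, for every polynomial of the form $e^{-f_w}$, whether such a power exists.

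Section 2 reduces arbitrary representations to modules. Section 3 solves an extremal problem for orthogonal designs, from which the modules are assembled in Section 4.

## 2 Invariant SDP Representations

### 2.1 T-Algebras and Their Modules

We use Vinberg's description of $K$ [17], with the conventions of [4, Section 4.2]. Fix a $T$-algebra $\mathcal A=\bigoplus_{i,j=1}^r\mathcal A_{ij}$ for $K$. It has an involution $*$, diagonal spaces $\mathcal A_{ii}=\mathbb Re_i$, unit $e=\sum_ie_i$, and inner product $\langle a,b\rangle=\operatorname{tr}a^*b$. Let $n_{ij}:=\dim\mathcal A_{ij}$. The lower triangular elements form an associative algebra $\mathcal T$, and those with positive diagonal form a group $\mathcal T_{++}$.

The space $V$ consists of the self-adjoint elements, and $K=\{\ell^*\ell:\ell\in\mathcal T\}$. The map $\ell\mapsto\ell^*\ell$ is a bijection from $\mathcal T_{++}$ to $\operatorname{int}(K)$, and $\rho_i(\ell^*\ell):=\ell_{ii}$. For $t\in\mathcal T_{++}$, the map $\ell^*\ell\mapsto(\ell t)^*(\ell t)$ extends to a linear automorphism $Q_t$ of $K$. The maps $Q_t$ are simultaneously triangular in some basis of $V$. Note that $f_w\circ Q_t-f_w$ is constant.

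The trace axioms give $\langle ab,c\rangle=\langle b,a^*c\rangle=\langle a,cb^*\rangle$. Let $a\in\mathcal A_{ik}$ and $y\in\mathcal A_{kh}$, with $i\ge k\ge h$. The axiom $t(uu^*)=(tu)u^*$ for $t,u\in\mathcal T$ gives $(ay)y^*=|y|^2a$, so
$$|ay|=|a|\,|y|.\tag{1}$$
Let also $b\in\mathcal A_{ij}$ and $c\in\mathcal A_{jh}$, with $k>j\ge h$. The same axiom with $u=y+c$ gives $(ay)c^*=a(yc^*)$, so
$$\langle bc,ay\rangle=\langle b,a(yc^*)\rangle=\langle(a^*b)c,y\rangle.\tag{2}$$

For $h\in V$, write $h=\lambda+\lambda^*$ with $\lambda\in\mathcal T$. Expanding $f_w((e+s\lambda)^*(e+s\lambda))$ to second order in $s$, as in [4, Section 6], yields
$$D^2f_w(e)[h,h]=\sum_jw_j\Big(h_{jj}^2+2\sum_{i>j}|h_{ij}|^2\Big).\tag{3}$$
Since the $Q_t$ act transitively on $\operatorname{int}(K)$,
$$c_1\nabla^2f\preceq\nabla^2f_w\preceq c_2\nabla^2f\ \text{ on }\operatorname{int}(K)\iff c_1\le w_j\le c_2\ \text{ for all }j.\tag{4}$$

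**Definition 2.1.** A *module* is a Euclidean space $E$ with a unital algebra homomorphism $\psi$ from $\mathcal T$ to the linear operators on $E$, such that each $\psi(e_i)$ is the orthogonal projection onto a subspace $E_i$, and

- (M1) $\psi(b)^T\psi(b)=|b|^2\psi(e_j)$ for $b\in\mathcal A_{ij}$, $i>j$;
- (M2) $\psi(a)^T\psi(b)=\psi(a^*b)$ for $a\in\mathcal A_{ik}$, $b\in\mathcal A_{ij}$, $i>k>j$.

Its *weight* is $w(E):=(\dim E_1,\dots,\dim E_r)$.

By (1) and (2), left multiplication makes each of
$$\mathcal C_k:=\bigoplus_{i\ge k}\mathcal A_{ik}\qquad\text{and}\qquad\mathcal D_k:=\bigoplus_{i>k}\mathcal A_{ik}$$
a module. Orthogonal direct sums of modules are modules. The representations in [4] come from sums of distinct columns $\mathcal C_k$, by the following construction. For a module $E$, let
$$\mathcal L_E(x):=\sum_ix_{ii}\psi(e_i)+\sum_{i>j}\big(\psi(x_{ij})+\psi(x_{ij})^T\big).$$

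**Lemma 2.1.** *We have $\mathcal L_E(\ell^*\ell)=\psi(\ell)^T\psi(\ell)$ for $\ell\in\mathcal T$, and $-\ln\det\mathcal L_E=f_{w(E)}$ on $\operatorname{int}(K)$. If all entries of $w(E)$ are positive, then $\mathcal L_E$ is an SDP-representation of $K$.*

*Proof.* Apply (M1) and (M2) to the terms of $\psi(\ell)^T\psi(\ell)=\sum_{i,j,k}\psi(\ell_{ik})^T\psi(\ell_{ij})$ to get the first identity. The operator $\psi(\ell)$ is block triangular with diagonal blocks $\ell_{ii}I_{E_i}$, which gives the second.

A boundary point of $K$ has the form $\ell^*\ell$ with some $\ell_{ii}=0$. So, for positive weights, the open convex set $\{x:\mathcal L_E(x)\succ0\}$ contains $\operatorname{int}(K)$ and no boundary point of $K$. It therefore equals $\operatorname{int}(K)$. □

### 2.2 Reduction of Arbitrary Representations

We first prove a converse of Lemma 2.1.

**Lemma 2.2.** *Suppose that $\mathcal L:V\to\mathbb S^N$ is linear, $\mathcal L(e)=I$, and $\det\mathcal L=e^{-f_w}$ on $\operatorname{int}(K)$ for some $w\in\mathbb R^r$. Then $\mathcal L=\mathcal L_E$ for a module $E$ of weight $w$.*

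*Proof.* The determinant does not vanish on the connected set $\operatorname{int}(K)$, so $\mathcal L(x)\succeq0$ on $K$. Let $P_i:=\mathcal L(e_i)$. Since $\det(I+sP_i)=(1+s)^{w_i}$ for $s>-1$, the matrix $P_i$ is an orthogonal projection of rank $w_i$. As $\sum_iP_i=I$, the ranges $E_i$ decompose $E:=\mathbb R^N$ orthogonally.

Let $a\in\mathcal A_{ij}$ with $i>j$, and let $Y:=\mathcal L(a+a^*)$. Evaluating $\mathcal L$ at $(se_i+a)^*(se_i+a)$ gives
$$s^2P_i+sY+|a|^2P_j\succeq0\qquad\text{for all }s\in\mathbb R.\tag{5}$$
Hence the quadratic form of $Y$ vanishes on $E_i^\perp$ and on $E_j^\perp$. So $Y=\psi(a)+\psi(a)^T$, where $\psi(a):=P_iYP_j$. Together with $\psi(e_i):=P_i$, this defines a linear map $\psi$ on $\mathcal T$.

Taking a Schur complement in (5) with $s=1$ shows that $R:=|a|^2P_j-\psi(a)^T\psi(a)\succeq0$. Another Schur complement gives
$$1=\det\mathcal L((e+a)^*(e+a))=\det(I+R).$$
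Thus $R=0$, which is (M1).

Now let $a\in\mathcal A_{ik}$ and $b\in\mathcal A_{ij}$ with $i>k>j$, and put $\ell:=e_i+a+b$. By (M1), the Schur complement of the $E_i$ block in $\mathcal L(\ell^*\ell)$ is $Z+Z^T$, where $Z:=\psi(a^*b)-\psi(a)^T\psi(b)$ maps $E_j$ to $E_k$. This Schur complement is positive semidefinite with trace zero. So $Z=0$, which is (M2).

Finally, let $c\in\mathcal A_{kj}$. Polarizing (1) gives $a^*(ac)=|a|^2c$. By (M2), $\psi(a)^T\psi(ac)=|a|^2\psi(c)$. For a unit vector $v\in E_j$, we obtain
$$|\psi(ac)v-\psi(a)\psi(c)v|^2=|ac|^2-2|a|^2|c|^2+|a|^2|c|^2=0.$$
The remaining cases of multiplicativity follow from the block structure. □

We use the real form of Borel's fixed point theorem [16]: *a connected Lie group of real triangular matrices has a fixed point in every nonempty compact invariant subset of the corresponding real projective space.*

**Proposition 2.1.** *Let $\mathcal L$ be an SDP-representation of $K$ of order $N$. There is a module of dimension $N$ whose weight $w$ has positive entries and the following properties.*

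1. *If $c_1\nabla^2f\preceq\nabla^2F_{\mathcal L}\preceq c_2\nabla^2f$ on $\operatorname{int}(K)$, then $c_1\le w_i\le c_2$ for all $i$.*
2. *If $c>0$ and $cF_{\mathcal L}$ is self-concordant, then $cw_i\ge1$ for all $i$.*

*Proof.* For $t\in\mathcal T_{++}$, consider the SDP-representation
$$\mathcal L_t(x):=\mathcal L(Q_te)^{-1/2}\,\mathcal L(Q_tx)\,\mathcal L(Q_te)^{-1/2}.$$
We have $\mathcal L_t(e)=I$, and $-I\preceq\mathcal L_t(h)\preceq I$ whenever $e\pm h\in K$. So the closure $\mathcal R$ of $\{\mathcal L_t\}$ is compact.

In the projective space of forms of degree $N$ on $V$, the set $\{[\det\mathcal M]:\mathcal M\in\mathcal R\}$ is the closure of the orbit of $[\det\mathcal L]$. The $Q_t$ act triangularly on these forms. Hence there is $\mathcal M\in\mathcal R$ with
$$\det\mathcal M(Q_tx)=\chi(t)\det\mathcal M(x),$$
where $\chi$ is a continuous positive character of $\mathcal T_{++}$.

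Conjugation by $\sum_is^ie_i$ contracts each element with unit diagonal to $e$ as $s\downarrow0$. So $\chi$ is trivial on such elements, and $\chi(t)=\prod_it_{ii}^{2w_i}$ for some $w\in\mathbb R^r$. Taking $x=e$ gives $\det\mathcal M=e^{-f_w}$. By Lemma 2.2, $w$ is the weight of a module of dimension $N$. Every $\mathcal L_t(e-e_i)$ is singular, hence so is $\mathcal M(e-e_i)$. Thus $w_i>0$.

Up to an additive constant, $F_{\mathcal L_t}=F_{\mathcal L}\circ Q_t$. So each hypothesis passes from $\mathcal L$ to every $\mathcal L_t$. Along a sequence with $\mathcal L_t\to\mathcal M$, the functions $F_{\mathcal L_t}$ and all their derivatives converge pointwise on $\operatorname{int}(K)$. So each hypothesis passes to $f_w$.

Part 1 now follows from (4). For Part 2, the function $cf_w(e+se_i)=-cw_i\ln(1+s)$ is self-concordant and $cw_i>0$, which forces $cw_i\ge1$. □

## 3 Rectangular Solutions of Hurwitz–Radon Equations

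**Definition 3.1.** Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $m,n\ge1$. A *design* is a real-linear map $G:\mathbb R^n\to\mathbb F^{p\times m}$ such that $G(v)^*G(v)=|v|^2I_m$ for all $v$. Let $\theta(\mathbb F,m)$ be the infimum of $p/n$ over all designs with $m$ columns.

**Theorem 3.1.** *The infimum is attained, and with $l=\lceil m/2\rceil$,*
$$\theta(\mathbb R,m)=1,\qquad\theta(\mathbb C,m)=\frac l{l+1},\qquad\theta(\mathbb H,m)=\frac m{m+3}.$$

The real case is classical. The complex value was found by Liang [11] for designs whose nonzero entries are single complex variables, up to sign and conjugation. For arbitrary linear entries, Wang and Xia [18] proved $p/n\ge2/3$ for $m\ge3$ and conjectured the general bound. We need arbitrary entries, so we include proofs of all three cases. The quaternionic construction is suggested by the decomposition of spinors into primitive forms in quaternionic Kähler geometry (see [10]).

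*Proof.* **Constructions.** On the exterior algebra of a real or complex inner product space, let $\varepsilon_\alpha$ be the wedge product with the $\alpha$th vector of an orthonormal basis, and let $\iota_\alpha:=\varepsilon_\alpha^*$. The $\varepsilon_\alpha$ anticommute, and
$$\varepsilon_\alpha\iota_\beta+\iota_\beta\varepsilon_\alpha=\delta_{\alpha\beta}I.\tag{6}$$

Over $\mathbb R$, take $v\in\Lambda\mathbb R^m$ and the columns $(\varepsilon_\alpha+\iota_\alpha)v$. This is a design with $p=n$.

Over $\mathbb C$, take $v\in\Lambda^l\mathbb C^{2l}$ and the columns $(\iota_\alpha v,\overline{\varepsilon_\alpha v})$, $\alpha\le m$. By (6), this is a design. It has $n=2\binom{2l}l$ and $p=2\binom{2l}{l-1}$, so $p/n=l/(l+1)$.

Over $\mathbb H$, work in $\Lambda\mathbb C^{2m}$ and let $\Omega:=\sum_{\alpha\le m}\varepsilon_{\alpha+m}\varepsilon_\alpha$. By (6), $\Omega^*\Omega-\Omega\Omega^*=(m-k)I$ on $\Lambda^k$. Let $\Pi_k:=\Lambda^k\cap\ker\Omega^*$. The commutation relation shows that $\Omega$ vanishes on $\Pi_m$, is isometric on $\Pi_{m-1}$, and is injective on $\Lambda^k$ for $k<m$. Hence $\dim\Pi_k=\binom{2m}k-\binom{2m}{k-2}$ for $k\le m$.

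For $v\in\Pi_m$ and $\alpha\le m$, the vectors $a_\alpha:=\iota_\alpha v$ and $b_\alpha:=\iota_{\alpha+m}v$ lie in $\Pi_{m-1}$. Applying $\iota_\alpha$ and $\iota_{\alpha+m}$ to $\Omega v=0$ gives $\Omega a_\alpha=\varepsilon_{\alpha+m}v$ and $\Omega b_\alpha=-\varepsilon_\alpha v$. Therefore
$$a_\alpha^*a_\beta+b_\beta^*b_\alpha=v^*(\varepsilon_\alpha\iota_\beta+\iota_\beta\varepsilon_\alpha)v=\delta_{\alpha\beta}|v|^2,$$
$$a_\alpha^*b_\beta=-v^*\iota_{\alpha+m}\varepsilon_\beta v=v^*\varepsilon_\beta\iota_{\alpha+m}v=a_\beta^*b_\alpha.$$
In orthonormal coordinates on $\Pi_{m-1}$, these identities say that the quaternionic columns $a_\alpha+b_\alpha\mathbf j$ form a design. Its ratio is $p/n=\dim\Pi_{m-1}/(2\dim\Pi_m)=m/(m+3)$.

**Lower bound over $\mathbb R$.** The first column is an isometry of $\mathbb R^n$ into $\mathbb R^p$, so $p\ge n$.

**Lower bound over $\mathbb C$.** Keep $2l-1$ columns, and write them as $\gamma_0v,\dots,\gamma_{2l-2}v$ with $\gamma_\alpha\in\mathbb C^{p\times n}$. The design condition reads
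$$\gamma_\alpha^*\gamma_\beta+\gamma_\beta^T\bar\gamma_\alpha=2\delta_{\alpha\beta}I.\tag{7}$$
Let $h,i,j,k$ range over $\{0,\dots,l-1\}$. For an array $\xi=(\xi_{ik})$ of vectors in $\mathbb C^n$, define vectors in $\mathbb C^p$ by
$$M_{jk}:=\sum_i2^{ij}\gamma_{i+j}\xi_{ik},\qquad M'_{ih}:=\sum_k2^{hk}\bar\gamma_{h+k}\xi_{ik}.$$
Use (7) and group the terms by $d=i-k=h-j$. With entries outside the array taken as zero, we get
$$\begin{aligned}\sum_{j,k}M_{jk}^*M_{kj}+\sum_{i,h}(M'_{ih})^*M'_{hi}&=2\sum_{i+j=h+k}2^{ij+hk}\,\xi_{ik}^*\xi_{hj}\\&=2\sum_d\sum_{i,h}4^{ih}\,(2^{-di}\xi_{i,i-d})^*(2^{-dh}\xi_{h,h-d}).\end{aligned}$$
The symmetric matrix $(4^{ih})$ is positive definite, since its leading principal minors are positive Vandermonde determinants. So the right side is positive for $\xi\ne0$.

The left side is nonpositive if $M_{jk}=-M_{kj}$ and $M'_{ih}=-M'_{hi}$ for all indices. These are $pl(l+1)$ homogeneous linear equations in $nl^2$ complex unknowns, and they have only the zero solution. Hence $nl^2\le pl(l+1)$.

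**Lower bound over $\mathbb H$.** Replace $G=A+B\mathbf j$ by its complex form $\hat G=\left(\begin{smallmatrix}A&B\\-\bar B&\bar A\end{smallmatrix}\right)$. Write the columns of $\hat G(v)$ as $\gamma_1v,\dots,\gamma_{2m}v$, with $\gamma_\alpha\in\mathbb C^{2p\times n}$. Let $\Theta$ be the Hermitian matrix of order $2mn$ with blocks
$$\Theta_{\alpha\beta}:=\gamma_\alpha^*\gamma_\beta-\delta_{\alpha\beta}I.$$
Then $I+\Theta$ is positive semidefinite of rank at most $2p$.

For real $u,v$, the matrix $Y:=\hat G(u)^*\hat G(v)-\langle u,v\rangle I$ has entries $u^T\Theta_{\alpha\beta}v$. It is skew-Hermitian, by polarization of the design condition. Being a complex form, it satisfies $\bar Y=JYJ^T$, where $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Hence $JY$ is symmetric.

Put $\sigma_\alpha:=1$ for $\alpha\le m$, $\sigma_\alpha:=-1$ for $\alpha>m$, and $\alpha':=\alpha+\sigma_\alpha m$. The symmetry of $JY$ says that $S_{\alpha\beta}:=\sigma_\alpha\Theta_{\alpha'\beta}$ satisfies $S_{\alpha\beta}=S_{\beta\alpha}$. Equivalently,
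$$\Theta_{\alpha\beta}=-\sigma_\alpha\sigma_\beta\Theta_{\beta'\alpha'}.\tag{8}$$
In particular, $\sum_\alpha\Theta_{\alpha\alpha}=0$. So $\operatorname{tr}\Theta=0$ and $\sum_\alpha\gamma_\alpha^*\gamma_\alpha=2mI$. Equation (8) also gives
$$S_{\beta\eta}^*\Theta_{\alpha\beta}S_{\alpha\eta}=-\Theta_{\eta\beta'}\Theta_{\beta'\alpha'}\Theta_{\alpha'\eta}.$$
Summing over $\alpha,\beta,\eta$, we obtain
$$\begin{aligned}0&\le\sum\|\gamma_\alpha S_{\beta\eta}+\gamma_\beta S_{\alpha\eta}+\gamma_\eta S_{\alpha\beta}\|_F^2\\&=3\sum\operatorname{tr}(S_{\beta\eta}^*\gamma_\alpha^*\gamma_\alpha S_{\beta\eta})+6\sum\operatorname{tr}(S_{\beta\eta}^*\gamma_\alpha^*\gamma_\beta S_{\alpha\eta})\\&=6(m+1)\operatorname{tr}\Theta^2-6\operatorname{tr}\Theta^3.\end{aligned}\tag{9}$$

Let $q(z):=(z-m-2)^2(z+m+3)$. Its two leading terms are $z^3-(m+1)z^2$. By (9) and $\operatorname{tr}\Theta=0$, we have $\operatorname{tr}q(\Theta)\le2mn\,q(0)$. On the other hand, $q\ge0$ on the spectrum of $\Theta$, and the eigenvalue $-1$ has multiplicity at least $2mn-2p$. Thus
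$$(2mn-2p)(m+3)^2(m+2)\le2mn(m+2)^2(m+3),$$
which is $p(m+3)\ge mn$. □

## 4 Weights and Efficiency of SDP Representations

A *submodule* is a subspace invariant under all $\psi(a)$ and $\psi(a)^T$. A *homomorphism* of modules is a linear map intertwining all these operators.

The orthogonal complement of a submodule is a submodule, so every module is an orthogonal sum of irreducible ones. By Schur's lemma, the endomorphisms of an irreducible module $U$ form a division algebra $\mathbb F_U\in\{\mathbb R,\mathbb C,\mathbb H\}$. The symmetric endomorphisms are the real scalars, since their eigenspaces are submodules. It follows that transposition is the conjugation of $\mathbb F_U$, and that isomorphic irreducible modules are isometrically isomorphic. So the homomorphisms $U^m\to U^p$ are the matrices in $\mathbb F_U^{p\times m}$, with the conjugate transpose as adjoint.

Decompose each strictly lower column as
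$$\mathcal D_k\cong\bigoplus_{U\in\mathcal U_k}U^{m_{k,U}},$$
where the modules in $\mathcal U_k$ are irreducible and pairwise non-isomorphic, and $m_{k,U}\ge1$. Let $\mathbf 1_k$ be the $k$th unit vector of $\mathbb R^r$, and let $J_0:=\{k:n_{kj}=0\text{ for all }j<k\}$. Define
$$g_k:=\mathbf 1_k+\sum_{U\in\mathcal U_k}\theta(\mathbb F_U,m_{k,U})\,w(U),\qquad w^\circ:=\sum_{k\in J_0}g_k.\tag{10}$$
The vectors $g_k$ are nonnegative and rational, and they are the columns of a triangular matrix with unit diagonal.

**Theorem 4.1.** *The weight of every module lies in $\operatorname{cone}\{g_1,\dots,g_r\}$. Conversely, every rational vector in this cone has a positive integer multiple that is the weight of a module.*

*Proof.* Let $E$ be a module with $E_i=0$ for $i<k$, and identify $E_k$ with $\mathbb R^n$. Restricting $\psi$ makes $E':=\bigoplus_{i>k}E_i$ a module. The rest of $\psi$ is recorded by the maps
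$$\Gamma(v):\mathcal D_k\to E',\qquad\Gamma(v)y:=\psi(y)v\qquad(v\in\mathbb R^n).$$
Beyond the axioms for $E'$, the module axioms for $E$ amount to
$$\psi(a)\psi(y)=\psi(ay),\qquad\psi(a)^T\psi(y)=\psi(a^*y),\qquad|\psi(y)v|=|y|\,|v|,$$
for $y\in\mathcal D_k$, $v\in E_k$ and $a\in\mathcal A_{ij}$ with $i\ge j>k$. The first two conditions say that $\Gamma(v)$ is a homomorphism. The third says that $\Gamma(v)^T\Gamma(v)=|v|^2I$. Conversely, any module $E'$ with $E'_i=0$ for $i\le k$, together with any linear family $\Gamma$ with these properties, defines such a module $E$.

Write $E'\cong E''\oplus\bigoplus_{U\in\mathcal U_k}U^{p_U}$, where $E''$ has no summand isomorphic to a member of $\mathcal U_k$. For $n\ge1$, Schur's lemma shows that a family $\Gamma$ is exactly a choice, for each $U\in\mathcal U_k$, of a design
$$G_U:\mathbb R^n\to\mathbb F_U^{\,p_U\times m_{k,U}}.$$
Hence $p_U\ge n\theta(\mathbb F_U,m_{k,U})$, which also holds for $n=0$. We have
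$$w(E)=ng_k+\sum_{U\in\mathcal U_k}\big(p_U-n\theta(\mathbb F_U,m_{k,U})\big)w(U)+w(E'').$$
The components of $U$ and $E''$ with index at most $k$ are zero. So the first assertion follows by downward induction on $k$.

For the converse, choose an optimal design for each $U\in\mathcal U_k$, using Theorem 3.1. Stacking copies of a design in independent variables multiplies $n$ and $p$ by the same integer. We may therefore assume that these designs have a common $n$. With $E''=0$, they define a module of weight $ng_k$. A rational vector in the cone has rational coefficients in the basis $g_1,\dots,g_r$, so direct sums complete the proof. □

**Corollary 4.1.** *Suppose that $w\in\mathbb Z^r$ and that $\prod_i\rho_i^{2w_i}$ is a polynomial on $V$. Some positive integer power of it equals $\det\mathcal L$, for a linear map $\mathcal L$ into real symmetric matrices with $\mathcal L(e)\succ0$, if and only if $w\in\operatorname{cone}\{g_1,\dots,g_r\}$.*

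*Proof.* Such a map has $\det\mathcal L(e)=1$, so a congruence makes $\mathcal L(e)=I$ without changing $\det\mathcal L$. Apply Lemmas 2.1 and 2.2 and Theorem 4.1. □

Each component $U_i$ of an irreducible module is a vector space over $\mathbb F_U$. So the contribution of $U$ to the $i$th entry of $g_k$ is $\dim_{\mathbb F_U}U_i$ times
$$\theta(\mathbb F_U,m)\dim_{\mathbb R}\mathbb F_U=1,\quad\frac{2l}{l+1}\quad\text{or}\quad\frac{4m}{m+3},\tag{11}$$
for $\mathbb F_U=\mathbb R$, $\mathbb C$ or $\mathbb H$ respectively. Here $m=m_{k,U}$ and $l=\lceil m/2\rceil$. All the numbers (11) are at least 1.

**Lemma 4.1.** *We have $\min_iw_i^\circ=1$. Every $w\in\operatorname{cone}\{g_1,\dots,g_r\}$ satisfies $w\ge(\min_iw_i)\,w^\circ$ componentwise.*

*Proof.* If $k\in J_0$, then the $k$th entry of $g_j$ is zero for all $j\ne k$. So $w^\circ_k=1$, and in any expansion $w=\sum_j\lambda_jg_j$ we have $\lambda_k=w_k$. Dropping the terms with $j\notin J_0$ proves the inequality.

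Note that $1\in J_0$. If $i\notin J_0$, let $k<i$ be the least index with $n_{ik}>0$. Then $k\in J_0$, because $n_{kj}>0$ with $j<k$ would give $n_{ij}>0$ by (1). Some $U\in\mathcal U_k$ has $U_i\ne0$, so $w^\circ_i\ge1$ by (11). □

We can now prove the main result.

**Theorem 4.2.** *For every homogeneous cone $K$, with $w^\circ$ given by (10),*
$$\kappa(K)=\max_iw_i^\circ\qquad\text{and}\qquad\vartheta_{\rm SDP}(K)=\sum_iw_i^\circ.$$
*Both values are attained by one SDP-representation, whose barrier is an integer multiple of $f_{w^\circ}$.*

*Proof.* Let $\mathcal L$ be an SDP-representation of order $N$, and let $w$ be given by Proposition 2.1. By Theorem 4.1 and Lemma 4.1, $w\ge(\min_iw_i)w^\circ$. If $c_1,c_2$ are admissible in the definition of $\kappa(\mathcal L)$, then
$$c_2\ge\max_iw_i\ge c_1\max_iw^\circ_i.$$
If $cF_{\mathcal L}$ is self-concordant, then $cw\ge w^\circ$, so $cN=c\sum_iw_i\ge\sum_iw_i^\circ$.

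Conversely, Theorem 4.1 gives a module $E$ of weight $sw^\circ$ for some integer $s\ge1$. By Lemma 2.1, $\mathcal L_E$ is an SDP-representation with barrier $sf_{w^\circ}$. Its distortion is $\max_iw_i^\circ$, by (4) and Lemma 4.1. Since all $w_i^\circ\ge1$, the function $s^{-1}F_{\mathcal L_E}=f_{w^\circ}$ is self-concordant, and its parameter is $\sum_iw_i^\circ$. □

**Corollary 4.2.** *If $\kappa(K)<2$, then $\kappa(K)=2l/(l+1)$ for some integer $l\ge1$. In particular, either $K$ has an SDP-representation that preserves central paths, or all its SDP-representations have distortion at least $4/3$.*

*Proof.* Each entry of $w^\circ$ is a sum of numbers from (11). A sum below 2 has a single term. The only values of $4m/(m+3)$ below 2 are $1$ and $8/5$, and both have the stated form. □

Example 6.3 shows that all these values occur.

## 5 Efficiency of Lifted SDP Representations

The lower bounds above depend on the absence of auxiliary variables. To get around them, we bound each $\rho_j^2$ from below by a new variable and repeat the sign constraint on that variable. Repeating a constraint to increase its weight is a device used by Renegar [14] for linear programming.

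Let $n_i:=\sum_{j\le i}n_{ij}$ and $\nu:=\max_in_i$, so that $\nu\le\dim V$.

**Theorem 5.1.** *Every homogeneous cone $K$ has a lifted-SDP-representation $\mathcal L$ of order $r\nu$, with at most $r-1$ auxiliary variables, such that*
$$\min_{u:\ \mathcal L(x,u)\succ0}\big(-\ln\det\mathcal L(x,u)\big)=\nu f(x)+\mathrm{const}\qquad\text{on }\operatorname{int}(K).$$
*Hence, if a conic problem over $K$ has central path $x(\mu)$ with respect to $f$, then the central point of the lifted problem at $\mu$ projects to $x(\nu\mu)$.*

*Proof.* Let $q_j:=\nu-n_j$. Introduce a variable $u_j$ if $q_j>0$, and set $u_j:=0$ otherwise. At least one $q_j$ is zero. Let $P_j$ be the orthogonal projection of $\mathcal C_j$ onto the line $\mathcal A_{jj}$, and define
$$\mathcal L(x,u):=\bigoplus_{j=1}^r\Big[\big(\mathcal L_{\mathcal C_j}(x)-u_jP_j\big)\oplus u_jI_{q_j}\Big].$$
The module $\bigoplus_j\mathcal C_j$ has the positive weight $(n_1,\dots,n_r)$, so $\mathcal L$ has order $r\nu$. If $\mathcal L(x,u)\succ0$, then all $u_j\ge0$, so all $\mathcal L_{\mathcal C_j}(x)\succ0$. Thus $x\in\operatorname{int}(K)$ by Lemma 2.1.

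Conversely, let $x=\ell^*\ell$ with $\ell\in\mathcal T_{++}$, and put $s_j:=u_j/\rho_j(x)^2$. On $\mathcal C_j$ we have $P_j\psi(\ell)=\rho_j(x)P_j$. Hence
$$\mathcal L_{\mathcal C_j}(x)-u_jP_j=\psi(\ell)^T(I-s_jP_j)\psi(\ell).$$
So $\mathcal L(x,u)\succ0$ exactly when $0<s_j<1$ for all $j$ with $q_j>0$. In that case,
$$-\ln\det\mathcal L(x,u)=\nu f(x)-\sum_{j:\,q_j>0}\big(\ln(1-s_j)+q_j\ln s_j\big).$$
The minimum over $u$ is attained at $s_j=q_j/(q_j+1)$, and these values do not depend on $x$. □

## 6 Some Optimal SDP Representations

In each irreducible example below, $J_0=\{1\}$ and so $w^\circ=g_1$. The best representation in the family of [4] is then $\mathcal L_{\mathcal C_1}$, whose distortion is $\max_in_{i1}$. We use the fact that a module is irreducible if its endomorphisms form a division algebra.

**Example 6.1 (symmetric cones).** For a second-order cone, $\mathcal D_1$ is a sum of copies of a one-dimensional module, so $w^\circ=(1,1)$. This recovers the known representation by Clifford algebras (see [13]).

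An irreducible symmetric cone of rank $r\ge3$ has $\mathcal A_{ij}=\mathbb F$ for $i\ne j$. Here $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, or $\mathbb F=\mathbb O$ and $r=3$. An endomorphism of $\mathcal D_1=\mathbb F^{r-1}$ consists of real-linear maps $\varphi_i$ with $\varphi_i(ay)=a\varphi_j(y)$ for $i>j\ge2$. Taking $a=1$, and then $y=1$, shows that all the $\varphi_i$ are right multiplication by a single element $z$. This element satisfies $(ay)z=a(yz)$ for all $a,y$.

If $\mathbb F$ is associative, then every $z$ gives an endomorphism. So $\mathcal D_1$ is irreducible with division algebra $\mathbb F$, and $w^\circ=(1,\dots,1)$ by (11). If $\mathbb F=\mathbb O$, then $z$ must be real, and $w^\circ=(1,8,8)$. The exceptional cone therefore has
$$\kappa(K)=8\qquad\text{and}\qquad\vartheta_{\rm SDP}(K)=17,$$
although its optimal barrier parameter is 3.

For this cone, $g_2=(0,1,1)$ and $g_3=(0,0,1)$. Let $\Delta_3=\rho_1^2\rho_2^2\rho_3^2$ be the octonionic determinant and $\Delta_2=\rho_2^2\rho_3^2$ its trailing $2\times2$ minor. By Corollary 4.1, for integers $a,b\ge0$, some power of $\Delta_3^a\Delta_2^b$ has a determinantal representation that is definite at $e$ if and only if $b\ge7a$.

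Under direct sums of cones, the vectors $w^\circ$ concatenate. So a symmetric cone with exactly $h$ exceptional summands has $\vartheta_{\rm SDP}(K)=r+14h$. □

**Example 6.2 (matrix norm cones).** For $s\ge2$, consider the cone of [4, Example 1.2],
$$K:=\operatorname{cl}\{(x,u,t)\in\mathbb S^s\oplus\mathbb R^{s\times m}\oplus\mathbb R:\ t>0,\ tx\succ uu^T\}.$$
Here $r=s+1$, $\mathcal A_{ij}=\mathbb R$ for $i,j\le s$, and $\mathcal A_{rj}=\mathbb R^m$ for $j\le s$. The module $\mathcal D_1$ is generated by the line $\mathcal A_{21}$, so its endomorphisms are real scalars. Hence $w^\circ=(1,\dots,1,m)$, which gives $\kappa(K)=m$ and $\vartheta_{\rm SDP}(K)=s+m$. The usual representation
$$\begin{pmatrix}tI_m&u^T\\u&x\end{pmatrix}\succeq0$$
is thus optimal in both measures, among SDP-representations of all orders. □

**Example 6.3 (matrix fractional cones).** For $s\ge2$ and $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, let
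$$K:=\operatorname{cl}\{(t,u,x):\ u\in\mathbb F^{s\times m},\ x=x^*\in\mathbb F^{s\times s},\ x\succ0,\ t>\operatorname{tr}u^*x^{-1}u\}.$$
Here $r=s+1$, $\mathcal A_{i1}=\mathbb F^{1\times m}$ for $i\ge2$, and $\mathcal A_{ij}=\mathbb F$ for $i>j\ge2$. The module $\mathcal D_1$ is the sum of $m$ copies of the irreducible module $\mathbb F^s$ of Example 6.1. Hence $w^\circ=(1,\kappa,\dots,\kappa)$ and $\vartheta_{\rm SDP}(K)=1+s\kappa$, where
$$\kappa=\kappa(K)=1,\qquad\frac{2\lceil m/2\rceil}{\lceil m/2\rceil+1},\qquad\frac{4m}{m+3}$$
for $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ respectively. These values stay below 4, while the distortion of $\mathcal L_{\mathcal C_1}$ is $m\dim_{\mathbb R}\mathbb F$.

For $\mathbb F=\mathbb R$, this cone is linearly isomorphic to the dual of the cone in Example 6.2. So the least distortion is not invariant under duality: already in rank 3, we can have $\kappa(K)=1$ with $\kappa(K^*)$ arbitrarily large. □
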